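# Data-based online reinforcement learning without system parameters: optimal policy-mistake bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines the cost of learning to control a continuous deterministic system whose continuity constants are unknown. For this problem, the kd-CPAC algorithm of Zhu and Zhao makes at most $N_\delta N_C|A|\log_{1/\gamma}(V_b/\varepsilon_H)$ non-optimal steps. We remove the factor $N_C$, which grows like $1/((1-\gamma)^2\varepsilon)$ at accuracy $\varepsilon$. On the unit cube, with a transition constant above one and small $\varepsilon$, we show that no parameter-free algorithm with the same error can improve any remaining factor. This includes the logarithm, which is avoidable when the constants are known. We then give a multi-resolution algorithm that can match any other learning algorithm, simultaneously over continuity constants and accuracies, up to constants, a $\log\log$ factor and an additive logarithmic term.

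**Keywords** Reinforcement learning · Probably approximately correct · Unknown Lipschitz constants · Lower bounds

## 1 Introduction

An online reinforcement learning (RL) agent pays for its exploration while it controls the system. The probably approximately correct (PAC) approach measures this cost by the policy-mistake count (PMC), the number of steps at which the agent is not near-optimal. For finite systems, $E^3$ [1] and R-max [2] have polynomial bounds.

Continuous states are treated by Metric-$E^3$ [3], multi-resolution exploration [4] and C-PACE [5]. For deterministic systems, Bernstein and Shimkin [6] bound the PMC, and Yang, Ni and Wang [7] bound the episodic regret. Both of these algorithms take continuity constants as input. Zhu and Zhao [8] dispense with that input in kd-CPAC, which has a grid-based relative in MEC [9]. In notation recalled below, the main theorem of [8] is

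$$\mathrm{PMC}(\varepsilon)\le N_\delta N_C|A|\log_{1/\gamma}\frac{V_b}{\varepsilon_H},\qquad 
\varepsilon=\frac{2\alpha\delta+\gamma\bar\omega(\beta\delta)}{1-\gamma}+\frac{\gamma\varepsilon_K}{1-\gamma}+\varepsilon_H, \tag{1}$$

where $N_C=\lfloor V_b/\varepsilon_K\rfloor$. The user picks the resolution $\delta$, and the error adjusts to the unknown constants $\alpha,\beta$.

The cost of unknown regularity is understood in some other problems. Lepskii [10] found a logarithmic cost in estimation. For noisy bandits, Locatelli and Carpentier [11] ruled out adaptation at the minimax rates, and Hadiji [12] characterized the admissible rates. Zamir, Zurek and Chen [13] exhibit a cost of missing prior knowledge in finite average-reward problems. To our knowledge, the question has been open for the PMC of deterministic systems.

We make three contributions. Theorem 1 removes $N_C$ and $\varepsilon_K$ from (1), still without system parameters. Theorem 2 shows that the resulting bound is optimal among parameter-free algorithms, jointly in $\delta$, $|A|$, $\gamma$ and $\varepsilon$. Theorems 3 and 4 go beyond a fixed resolution: one family of algorithms attains nearly every combination of guarantees that any algorithm attains.

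Several ingredients are borrowed. Optimism and the counting of escapes come from [1, 2], and the minimum over neighboring samples from [8]. Letting an adversary resolve the discretization error goes back to the parti-game algorithm [14]. The recursion in Lemma 3 is the usual one for Lipschitz models [15]. The lower bound combines hidden bumps, as in [11, 12], with delays that multiply mistakes, as in [16].

Section 2 sets up the problem and Sect. 3 explains how samples are kept. Section 4 contains the algorithms and the results, which are proved in Sect. 5. Section 6 works out three examples, and Sect. 7 concludes.

## 2 Formulation of the online learning problem

A system consists of a totally bounded metric space $(S,d)$ of diameter $D$, a finite action set $A$, a reward function $R:S\times A\to[0,1]$, a transition function $F:S\times A\to S$, and an initial state. The agent knows $S,d,A$ and the discount factor $\gamma\in(0,1)$. It follows one infinite trajectory and observes $r_t=R(s_t,a_t)$ and $s_{t+1}=F(s_t,a_t)$.

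Put $V_b=1/(1-\gamma)$ and let $V$ be the optimal value function. The return and the loss at time $t$ are

$$J_t=\sum_{j\ge0}\gamma^jr_{t+j},\qquad L_t=V(s_t)-J_t\in[0,V_b].$$

Since $V(s_t)\ge r_t+\gamma V(s_{t+1})$, we have

$$L_t\ge\gamma L_{t+1}. \tag{2}$$

**Definition 1** *(PMC)* [6, 8] $\ \mathrm{PMC}(\varepsilon)=\#\{t\ge0:L_t>\varepsilon\}$.

Our algorithms are deterministic. The lower bounds also cover randomized algorithms, for which $J_t$ remains the realized return.

Let $N_\delta$ be the largest size of a subset of $S$ whose pairwise distances exceed $\delta$. A largest such set is a minimal $\delta$-cover, so $N_\delta$ is no larger than the quantity of the same name in [8]. By *the cube* we mean $[0,1]^n$ with the maximum norm $\|\cdot\|$, the normalized state space of the experiments in [8]. There $D=1$ and $N_\delta=\lceil1/\delta\rceil^n$.

## 3 Storage of samples

A *data set of resolution $\delta$* consists of a list of observed samples $(\hat s,a,\hat r,\hat s')$, initially empty, and a radius $\Delta$, initially $\delta$.

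**Definition 2** *(Known)* A stored sample with action $a$ is a *neighbor* of $(s,a)$ if $d(s,\hat s)\le\delta$. It is a *witness* of $(s,a,y)$ if in addition $d(y,\hat s')\le\Delta$. A triple is *known* if it has a witness.

Feeding an observation $(s,a,r,s')$ to the data set has the following effect.

1. If $(s,a)$ has no neighbor, the observation is stored.
2. If $(s,a)$ has a neighbor but $(s,a,s')$ has no witness, $\Delta$ is doubled.
3. Otherwise nothing changes.

Thus the data set changes exactly when the observation is not known. Where kd-CPAC reacts to a surprising successor by storing another local sample, this rule enlarges one global radius.

## 4 Parameter-free PAC algorithms

**Assumption 1** *(Continuity)* [6, 8] For all $x,y\in S$ and $a\in A$,

$$|R(x,a)-R(y,a)|\le\alpha d(x,y),\qquad d(F(x,a),F(y,a))\le\beta d(x,y).$$

Let $\mathcal M(\alpha,\beta)$ be the class of these systems. With $B_j=1+\beta+\dots+\beta^j$, define

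$$\varphi(z)=\min\{1,\alpha D,\alpha z\},\qquad \omega(z)=\sum_{j\ge0}\gamma^j\varphi(\beta^jz),\qquad E(z)=\sum_{j\ge0}\gamma^j\varphi(B_jz).$$

These functions are concave and nondecreasing, and they tend to $0$ as $z\to0$. We write $E_{\alpha,\beta}$ when the constants vary.

**Lemma 1** *We have $|V(x)-V(y)|\le\omega(d(x,y))$ and $V_b\varphi(z)\le E(z)\le V_b\omega(z)$. If $\beta>1$, then also $E(z)\le\omega\big(\beta z/(\beta-1)\big)$.*

### 4.1 Data set

**Lemma 2** *A data set of resolution $\delta$ holds at most $|A|N_\delta$ samples and always has $\Delta\le\max\{1,2\beta\}\delta$. The number of times it changes is at most*

$$M_\delta=|A|N_\delta+\big\lceil\log_2\max\{1,\min\{\beta,D/\delta\}\}\big\rceil .$$

**Lemma 3** *Let $a_0,a_1,\dots$ be an optimal action sequence from $y_0$. Suppose that for each $j<l$ the triple $(y_j,a_j,y_{j+1})$ has a witness with reward $\hat r_j$ in a data set of resolution $\delta$. Then*

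$$\sum_{j<l}\gamma^j\hat r_j+\gamma^lV(y_l)\ge V(y_0)-E(3\delta).$$

### 4.2 Q-iteration at one resolution

Given a data set, define $\hat Q$ and $\hat V=\max_a\hat Q(\cdot,a)$ by

$$\hat Q(s,a)=\begin{cases}\displaystyle\min_{\text{neighbors }(\hat s,a,\hat r,\hat s')}\ \inf_{y:\,d(y,\hat s')\le\Delta}\big[\hat r+\gamma\hat V(y)\big]&\text{if }(s,a)\text{ has a neighbor},\\ V_b&\text{otherwise.}\end{cases} \tag{3}$$

The right side is a $\gamma$-contraction on functions with values in $[0,V_b]$, so $\hat Q$ is well defined. It depends on $(s,a)$ only through the set of neighbors. It therefore takes finitely many values, and the infimum is attained.

**Algorithm 1** (input: $\delta$). At each time $t$, play an action maximizing $\hat Q(s_t,\cdot)$ and feed the observation to the data set. Recompute $\hat Q$ whenever the data set changes.

**Lemma 4** *At all times, $\hat V\ge V-E(3\delta)$ on $S$.*

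### 4.3 Value iteration at several resolutions

A *schedule* is a sequence $\delta_1\ge\delta_2\ge\dots>0$. Put $v_k=2^{-k}V_b$. Informally, $\delta_k$ is the resolution at which the agent explores when exploring may cost $v_k$. Level $k$ uses a data set of resolution $\delta_k$, and levels with equal resolutions share one data set.

Let $m=\lceil\log_{1/\gamma}2\rceil$ and $\lambda=\gamma^m$, so that $\lambda\le1/2<\gamma^{m-1}$. Block $b\ge0$ consists of the times $bm,\dots,bm+m-1$. Data sets are frozen during each block.

**Definition 3** *(Depth)* A quadruple $(s,a,r,y)\in S\times A\times[0,1]\times S$ *passes level $k$* if $(s,a,y)$ has a witness at that level whose reward satisfies $r\ge\hat r-2^{-k}$. Its *depth* $\ell_b(s,a,r,y)$ in block $b$ is the largest $k\in\{0,\dots,b\}$ such that it passes all of the levels $1,\dots,k$.

The agent plans against an adversary who may choose any rewards and successors. In each block the adversary must pay $2v_h$, where $h$ is the least depth it has used. Formally, for $0\le h\le b$ and $0\le j<m$,

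$$\begin{aligned}W^b_m(s,h)&=2v_h/\lambda+U_b(s),\\
W^b_j(s,h)&=\max_a\inf_{r\in[0,1],\,y\in S}\Big[r+\gamma W^b_{j+1}\big(y,\min\{h,\ell_b(s,a,r,y)\}\big)\Big],\\
U_b(s)&=W^b_0(s,b).\end{aligned} \tag{4}$$

These equations define $U_b$ as the fixed point of a $\lambda$-contraction on functions with values in $[0,5V_b]$.

**Algorithm 2** (input: a schedule). In block $b$:

1. Solve (4) and set $h=b$.
2. For $j=0,\dots,m-1$, play an action attaining the maximum in $W^b_j(s_{bm+j},h)$. Then replace $h$ by the minimum of $h$ and the depth of the observation.
3. Feed the $m$ observations, in order, to the data sets of levels $1,\dots,b$.

Let $h_b$ be the final value of $h$ in block $b$. For $K\ge1$, call the schedule *$K$-valid* for a system in $\mathcal M(\alpha,\beta)$ if $E(3\delta_k)\le v_k$ for $1\le k\le K$. The algorithm is not told for which $K$ this holds.

**Lemma 5** *Let the schedule be $K$-valid, let $b\ge K$, and put $k_b=\min\{h_b,K\}$. Then $U_b\ge V-2v_K$ and $\|U_b-U_{b+1}\|_\infty\le4v_{k_b}$.*

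### 4.4 Forced exploration

The next lemma shows that merely making finitely many mistakes on rough systems forces many mistakes on a very regular one.

**Lemma 6** *Let $S$ be the cube, $|A|\ge2$ and $\beta_0>1$. There is $\sigma\in(0,1/16]$, depending only on $\beta_0$, with the following property. Let $\beta\ge\beta_0$, $g\in(0,1/2]$ and $\alpha,\rho,\varepsilon'>0$ satisfy*

$$G:=\sum_{j\ge0}\gamma^j\min\{1-g,\ \alpha\sigma,\ \alpha\rho\beta^j\}>g+\varepsilon'. \tag{5}$$

*Suppose that an algorithm has $\mathrm{PMC}(\varepsilon')<\infty$ almost surely on every system in $\mathcal M(\alpha,\beta)$. Then for each $\varepsilon\in(0,g)$ there is a system in $\mathcal M(0,\beta_0)$ on which, almost surely,*

$$\mathrm{PMC}(\varepsilon)\ge(|A|-1)(\sigma/\rho)^n\log_{1/\gamma}(g/\varepsilon).$$

### 4.5 Main theorems

Define the resolution error

$$\varepsilon_0(\alpha,\beta,\delta)=E(3\delta)+V_b\varphi(\delta)\le2E(3\delta).$$

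**Theorem 1** *For all $\alpha,\beta\ge0$, every system in $\mathcal M(\alpha,\beta)$ and every $\varepsilon_H\in(0,V_b)$, Algorithm 1 satisfies*

$$\mathrm{PMC}(\varepsilon_0+\varepsilon_H)\le M_\delta\Big\lceil\log_{1/\gamma}\frac{V_b}{\varepsilon_H}\Big\rceil .$$

On the cube, $M_\delta\le2|A|N_\delta$, whatever the value of $\beta$.

**Theorem 2** *Let $S$ be the cube, $|A|\ge2$, $\gamma\ge1/2$, $\beta_0\in(1,2]$ and $\delta\le\sigma(1-\gamma)/192$. Consider any algorithm that, for every $\alpha$ and every $\varepsilon'>\varepsilon_0(\alpha,2,\delta)$, has almost surely finite $\mathrm{PMC}(\varepsilon')$ on each system in $\mathcal M(\alpha,2)$. Then for every $0<\varepsilon\le(1-\gamma)^2/64$ there is a system in $\mathcal M(0,\beta_0)$ on which, almost surely,*

$$\mathrm{PMC}(\varepsilon)\ge\frac{|A|-1}{3}\Big(\frac{\sigma}{192\,\delta}\Big)^n\log_{1/\gamma}\frac{V_b}{\varepsilon}.$$

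The hard system belongs to every class $\mathcal M(\alpha,\beta)$ with $\beta\ge\beta_0$. On each such class, Theorems 1 and 2 therefore match throughout the range $2\varepsilon_0\le\varepsilon\le(1-\gamma)^2/64$, up to a factor depending only on $n$ and $\beta_0$.

**Theorem 3** *If the schedule is $K$-valid for the system, Algorithm 2 satisfies*

$$\mathrm{PMC}(28v_K)\le mK+2m\sum_{k=1}^K\ \sum_{\delta\in\{\delta_1,\dots,\delta_k\}}M_\delta ,$$

*where the inner sum is over distinct values. On the cube, if every $\delta_k$ lies in $\{1,\frac12,\frac14,\dots\}$, this gives*

$$\mathrm{PMC}(28v_K)\le7m|A|\sum_{k=1}^K\delta_k^{-n}. \tag{6}$$

For an algorithm $\mathcal A$, let $\mathrm{PMC}^*_{\mathcal A}(\varepsilon;\alpha,\beta)$ be the supremum over $\mathcal M(\alpha,\beta)$ of its expected $\mathrm{PMC}(\varepsilon)$.

**Theorem 4** *Let $S$ be the cube and $\beta_0>1$. There are constants $C=C(\beta_0)$ and $C'=C'(n,\beta_0)$ such that the following holds whenever $|A|\ge2$ and $\gamma\ge1/2$. For every algorithm $\mathcal A$ there is one schedule for which*

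$$\mathrm{PMC}^*_{\mathrm{Alg.\,2}}(C\varepsilon;\alpha,\beta)\le C'\ln\ln\frac1\varepsilon\cdot\mathrm{PMC}^*_{\mathcal A}(\varepsilon;\alpha,\beta)+14|A|\log_{1/\gamma}\frac{V_b}{\varepsilon}$$

*simultaneously for all $\alpha\ge0$, $\beta\ge\beta_0$ and $0<\varepsilon\le(1-\gamma)/4$.*

The competitor $\mathcal A$ may be tuned to one pair of constants, to a range of them, or to none.

## 5 Theoretical proof

We begin with the properties of the system and of the data set.

*Proof (Lemma 1)* Under a common action sequence, the trajectories from $x$ and $y$ are within $\beta^jd(x,y)$ after $j$ steps. Their rewards at that step differ by at most $\varphi(\beta^jd(x,y))$, which gives the first claim. Monotonicity and subadditivity give $\varphi(z)\le\varphi(B_jz)\le\sum_{i\le j}\varphi(\beta^iz)$. Multiplying by $\gamma^j$ and summing gives the second claim. The third follows from $B_j\le\beta^{j+1}/(\beta-1)$. □

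*Proof (Lemma 2)* Stored states with the same action are more than $\delta$ apart, so there are at most $|A|N_\delta$ samples. When $\Delta$ is doubled, some neighbor satisfies $\Delta<d(s',\hat s')\le\min\{\beta\delta,D\}$. Since $\Delta$ starts at $\delta$, this bounds both its size and the number of doublings. □

*Proof (Lemma 3)* Let $x_0=y_0$, $x_{j+1}=F(x_j,a_j)$ and $z_j=d(x_j,y_j)+\delta$. The state of the $j$-th witness is within $z_j$ of $x_j$, so its successor is within $\beta z_j$ of $x_{j+1}$. Hence $z_0=\delta$ and $z_{j+1}\le\beta z_j+\delta+\Delta$. With $B_{-1}=0$, induction and Lemma 2 give

$$z_j\le\delta B_j+\Delta B_{j-1}\le3\delta B_j\qquad(j\le l).$$

Therefore $R(x_j,a_j)-\hat r_j\le\varphi(3\delta B_j)$ for $j<l$. By Lemma 1 and $\beta^iB_l\le B_{l+i}$,

$$V(x_l)-V(y_l)\le\sum_{i\ge0}\gamma^i\varphi(3\delta B_{l+i}).$$

Substitute both estimates into $V(y_0)=\sum_{j<l}\gamma^jR(x_j,a_j)+\gamma^lV(x_l)$. □

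Next we analyze Algorithm 1.

*Proof (Lemma 4)* Fix $y_0$ and an optimal action sequence $(a_j)$ from it. As long as $(y_j,a_j)$ has a neighbor, choose a neighbor and a state $y_{j+1}$ attaining the minimum in (3). That neighbor is a witness of $(y_j,a_j,y_{j+1})$, and $\hat V(y_j)\ge\hat r_j+\gamma\hat V(y_{j+1})$. After $l$ such steps, Lemma 3 yields

$$\hat V(y_0)\ge V(y_0)-E(3\delta)+\gamma^l\big(\hat V(y_l)-V(y_l)\big).$$

If $(y_l,a_l)$ has no neighbor, then $\hat V(y_l)=V_b$ and the last term is nonnegative. If this never happens, let $l\to\infty$. □

*Proof (Theorem 1)* Put $T=\lceil\log_{1/\gamma}(V_b/\varepsilon_H)\rceil$. By Lemma 2, for all but at most $M_\delta T$ values of $t$, the observations at times $t,\dots,t+T-1$ are all known. For such a $t$, the function $\hat Q$ is fixed during this interval. At each time $u$ in the interval, a witness of the observation gives

$$\hat V(s_u)=\hat Q(s_u,a_u)\le r_u+\varphi(\delta)+\gamma\hat V(s_{u+1}).$$

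Thus $\hat V(s_t)\le J_t+V_b\varphi(\delta)+\gamma^TV_b$. Lemma 4 now gives $L_t\le\varepsilon_0+\varepsilon_H$. □

We turn to Algorithm 2.

*Proof (Lemma 5)* Let $\eta=\sup_s(V(s)-U_b(s))$. Fix $y_0$ and $\xi>0$. In (4), replace the maxima by an optimal action sequence from $y_0$ and choose approximate minimizers. This produces quadruples $(y_j,a_j,r_j,y_{j+1})$ for $j<m$, of least depth $h$ say, with

$$U_b(y_0)+\xi\ge\sum_{j<m}\gamma^jr_j+\lambda V(y_m)+2v_h-\lambda\eta .$$

If $h=0$, the right side is at least $V(y_0)-\lambda\eta$, since $v_0=V_b$. If $h\ge1$, every quadruple passes level $h$, so Lemma 3 gives

$$\sum_{j<m}\gamma^jr_j+\lambda V(y_m)\ge V(y_0)-E(3\delta_h)-v_h .$$

Now $E(3\delta_h)\le v_h$ if $h\le K$, and $E(3\delta_h)\le E(3\delta_K)\le v_K$ otherwise. In every case $V(y_0)-U_b(y_0)\le v_K+\lambda\eta+\xi$. Hence $\eta\le v_K/(1-\lambda)\le2v_K$.

For the second claim, write $k=k_b$. Every observation of block $b$ is known at levels $1,\dots,k$, so these data sets do not change. Consequently $\min\{\ell_b,k\}=\min\{\ell_{b+1},k\}$ on all quadruples. Backward induction on $j$ then shows that, whenever $\min\{h,k\}=\min\{h',k\}$,

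$$|W_j^b(s,h)-W_j^{b+1}(s,h')|\le\gamma^{-j}\big(2v_k+\lambda\|U_b-U_{b+1}\|_\infty\big).$$

The case $j=m$ holds because $|v_h-v_{h'}|\le v_k$. The induction step holds because the recursion preserves the relation between $h$ and $h'$. Taking $j=0$, $h=b$ and $h'=b+1$ gives $\|U_b-U_{b+1}\|_\infty\le2v_k/(1-\lambda)\le4v_k$. □

*Proof (Theorem 3)* Let $b\ge K$. The true observations are among the adversary's choices in (4), so

$$U_b(s_{bm})\le\sum_{j<m}\gamma^jr_{bm+j}+2v_{k_b}+\lambda U_b(s_{(b+1)m}).$$

Put $x_b=U_b(s_{bm})-J_{bm}$. The second claim of Lemma 5 gives $x_b\le4v_{k_b}+\lambda x_{b+1}$. The sequence $(x_b)$ is bounded, so we may iterate this inequality. Together with the first claim of Lemma 5, this gives

$$L_{bm}\le2v_K+4\sum_{i\ge0}2^{-i}v_{k_{b+i}}. \tag{7}$$

Call $b\ge K$ *spoiled* if $K-k_{b+i}>i/2$ for some $i\ge0$. If $b$ is not spoiled, the sum in (7) is at most $v_K\sum_i2^{-i+\lfloor i/2\rfloor}=3v_K$. Then $L_{bm}\le14v_K$, and (2) gives $L_t\le28v_K$ throughout block $b$.

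A block $c$ spoils at most $2(K-k_c)$ blocks. So the number of spoiled blocks is at most

$$2\sum_{c\ge K}(K-k_c)=2\sum_{k=1}^K\#\{c\ge K:h_c<k\}.$$

If $c\ge K$ and $h_c<k\le K$, some observation in block $c$ fails a level $j\le k$. By Lemma 1 and validity, $\varphi(\delta_j)\le2^{-j}$. Any witness would therefore satisfy the reward condition, so this observation has no witness at level $j$. It follows that the data set of level $j$ changes at the end of block $c$. By Lemma 2, the number of such blocks is at most $\sum_{\delta\in\{\delta_1,\dots,\delta_k\}}M_\delta$. Adding the first $K$ blocks and multiplying by $m$ proves the first bound.

On the cube, $M_{2^{-i}}\le|A|2^{in}+i\le\frac32|A|2^{in}$. The inner sum is then at most $3|A|\delta_k^{-n}$, and (6) follows. □

The lower bounds rest on the following construction.

*Proof (Lemma 6)* We build a periodic orbit that presents many targets, one at a time, with long pauses between them. Any target might hide an exit to higher rewards. Let $e_1$ be the first unit vector.

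*Step 1: a cycle of clusters.* Choose $\eta\in(0,1/4]$ with $1/(1-2\eta)<\beta_0$. Choose $q=2^p\ge2$ with $\mu:=8^{1/q}\le\beta_0$. For $j\in\mathbb Z/q\mathbb Z$ with binary digits $j_0,\dots,j_{p-1}$, lowest first, put

$$c_j=\tfrac14(1,\dots,1)+\tfrac14\Big(\sum_{i<p}j_i\eta^i\Big)e_1 .$$

If $\nu$ is the lowest position in which $j$ and $j'$ differ, then

$$\eta^\nu\frac{1-2\eta}{1-\eta}\le4\|c_j-c_{j'}\|\le\frac{\eta^\nu}{1-\eta}.$$

The position $\nu$ depends only on $j-j'$ modulo $q$. Hence $\|c_{j+1}-c_{j'+1}\|\le\|c_j-c_{j'}\|/(1-2\eta)$. We can thus fix $\sigma\in(0,1/16]$, depending only on $\beta_0$, such that for all $j\ne j'$,

$$\|c_j-c_{j'}\|\ge9\sigma,\qquad\|c_{j+1}-c_{j'+1}\|+8\sigma\le\beta_0\big(\|c_j-c_{j'}\|-8\sigma\big). \tag{8}$$

*Cluster $j$* is the set of points $c_j+x$ whose *offset* $x$ has norm at most $4\sigma$. The clusters are disjoint and lie in the cube.

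*Step 2: the base system.* In $[2\sigma,4\sigma]\times[0,2\sigma]^{n-1}$ take a grid $z_1,\dots,z_N$ of spacing $2\rho$, where $N=(\lfloor\sigma/\rho\rfloor+1)^n$. The norm of each $z_i$ equals its first coordinate. Let $T=\lceil\log_{1/\gamma}(g/\varepsilon)\rceil$, and choose a multiple $P\ge T$ of $q$ with $4\sigma\mu^{1-P}\le\min\{\sigma,\rho\}$. Define the orbit points

$$w_{i,l}=c_{-l}+\mu^{-l}z_i\qquad(1\le i\le N,\ 0\le l<P).$$

They are distinct because $\mu^q=8$ and $2\sigma\le\|z_i\|\le4\sigma$. The points $w_{i,0}$ are the *targets*. With $i$ read modulo $N$, set

$$f(w_{i,l})=w_{i,l-1}\quad(l\ge1),\qquad f(w_{i,0})=w_{i+1,P-1}.$$

Fix an action $a^\circ$. The base system starts at $w_{1,P-1}$ and moves by $f$ under every action. In every state, its reward is $g$ for $a^\circ$ and $0$ for the other actions.

*Step 3: the alternatives.* Fix $i$ and $a^*\ne a^\circ$. Let $X$ consist of the orbit and the segments $\{c_j-ue_1:0\le u\le\sigma\}$. The alternative $(i,a^*)$ is defined on $X$ as follows. Its reward is the base reward plus a bonus.

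- At $(w_{i,0},a^*)$ it moves to $c_1-\min\{\sigma,\beta\rho\}e_1$, with bonus $\min\{1-g,\alpha\sigma,\alpha\rho\}$.
- At all other state–action pairs on the orbit it moves by $f$, with bonus $0$.
- At $c_j-ue_1$, every action moves it to $c_{j+1}-\min\{\sigma,\beta u\}e_1$, with bonus $\min\{1-g,\alpha u\}$.

*Step 4: continuity.* Fix an action. The transition sends points of cluster $j$ into cluster $j+1$. By (8), it is $\beta_0$-Lipschitz on pairs from different clusters. Within a cluster there are four cases.

- *Two non-target orbit points, or two segment points.* Their distance is multiplied by $\mu$ or by at most $\beta$, respectively.
- *A non-target orbit point with offset $x$, and a segment point with offset $-ue_1$.* Their distance is $\|x\|+u$. Their images are within $\mu\|x\|+\beta u$.
- *Two targets.* Their distance is at least $2\rho$. Their images are within $\rho+\beta\rho$.
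- *A target and a non-target point of $X$ with offset $x$.* Their distance is at least $\sigma+\|x\|$. This is immediate for a segment point, and for an orbit point it follows from $\|x\|\le4\sigma/8$. Their images are within $\sigma+\beta\|x\|$.

So the transition is $\beta$-Lipschitz on $X$. The same check with $\beta=\beta_0$ and action $a^\circ$ shows that $f$ is $\beta_0$-Lipschitz.

The bonus lies in $[0,\alpha\sigma]$, so it is $\alpha$-Lipschitz on pairs at distance at least $\sigma$. This covers different clusters and the fourth case. For two targets, the bonuses differ by at most $\alpha\rho$. At non-target points the bonus equals $\min\{1-g,\alpha\max\{-x_1,0\}\}$, which is $\alpha$-Lipschitz in the offset $x$.

By McShane's theorem [17], a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. Apply it to each coordinate of the transitions and clip to $[0,1]$. Apply it also to the bonus and clip to $[0,1-g]$. The base system then lies in $\mathcal M(0,\beta_0)$, and every alternative lies in $\mathcal M(\alpha,\beta)$.

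*Step 5: counting mistakes.* Run the algorithm with the same random seed on the base system and on the alternative $(i,a^*)$. Suppose that in the base system it never plays $a^*$ at $w_{i,0}$. Then the two runs coincide, they visit $w_{i,0}$ infinitely often, and $J_t\le gV_b$ for all $t$.

In the alternative, playing $a^*$ at $w_{i,0}$ and then $a^\circ$ forever earns $gV_b-g+G$. By (5), every visit to $w_{i,0}$ then has loss greater than $\varepsilon'$. By hypothesis, this event has probability zero.

So in the base system the algorithm almost surely plays all $N(|A|-1)$ pairs $(w_{i,0},a^*)$. In that system $V\equiv gV_b$. Each such play at a time $t$ therefore gives $L_{t-j}\ge\gamma^jg>\varepsilon$ for $0\le j<T$. Targets are visited only at the times $P-1,2P-1,\dots$, so these windows are disjoint and consist of nonnegative times. Hence $\mathrm{PMC}(\varepsilon)\ge N(|A|-1)T$. □

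Finally, we prove the two optimality theorems.

*Proof (Theorem 2)* Take $\beta=2$, $\rho=192\delta$, $\alpha=(1-\gamma)/\rho$ and $g=(1-\gamma)/8$. Then $\alpha\sigma\ge1$. With $u_j=(1-\gamma)2^j$, and using $B_j\le2^{j+1}$,

$$G\ge\sum_j\gamma^j\min\{1,u_j\}-\frac18,\qquad\varepsilon_0\le\sum_j\gamma^j\min\Big\{1,\frac{u_j}{32}\Big\}+\frac1{192}.$$

The first series dominates the second term by term. At $j=\lceil\log_2V_b\rceil\le V_b$ we have $1\le u_j<2$ and $\gamma^j\ge\gamma^{V_b}\ge1/4$. That term alone contributes a difference of at least $15/64$. Since $g\le1/16$,

$$G-g-\varepsilon_0\ge\frac{15}{64}-\frac18-\frac1{16}-\frac1{192}>0.$$

Apply Lemma 6 with any $\varepsilon'\in(\varepsilon_0,G-g)$. Because $\varepsilon\le g^2$ and $V_b\le1/g$, we have $\ln(g/\varepsilon)\ge\frac12\ln(1/\varepsilon)\ge\frac13\ln(V_b/\varepsilon)$, which gives the stated bound. □

*Proof (Theorem 4)* Put $\kappa=\sigma/2$, $\theta=3\beta_0/(\beta_0-1)$, $g_j=\min\{\kappa v_j,1/2\}$ and $C=112/\kappa$. Call a triple $(\alpha,\beta,\varepsilon)$ in the range of the theorem *solved* if $\mathrm{PMC}^*_{\mathcal A}(\varepsilon;\alpha,\beta)<\infty$. Only solved triples need attention.

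Call $\delta$ *too coarse for $j$* if some solved triple $(\alpha',\beta',\varepsilon')$ has $\varepsilon'<\kappa v_j$ and $E_{\alpha',\beta'}(3\delta)>v_j$. In that case apply Lemma 6 to this triple, with $\rho=\theta\delta$ and $g=g_j$. Comparing series term by term and using Lemma 1, with the constants $\alpha',\beta'$, we get

$$G\ge\sigma\,\omega(\theta\delta)\ge\sigma E(3\delta)>\sigma v_j\ge g_j+\varepsilon'.$$

Hence, whenever $\delta$ is too coarse for $j$,

$$\mathrm{PMC}^*_{\mathcal A}(\varepsilon;0,\beta_0)\ge(|A|-1)\Big(\frac{\sigma}{\theta\delta}\Big)^n\log_{1/\gamma}\frac{g_j}{\varepsilon}\qquad(0<\varepsilon<g_j). \tag{9}$$

For each $j$, sufficiently small $\delta$ are not too coarse. This is vacuous if no solved triple has $\varepsilon'<\kappa v_j$. Otherwise the left side of (9) is finite at $\varepsilon=\varepsilon'$, which bounds $\delta$ from below.

Let $\delta_k$ be the largest element of $\{1,\frac12,\frac14,\dots\}$ that is too coarse for none of $j=1,\dots,k$. This is a schedule, and it does not depend on any particular triple.

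Now fix a solved triple $(\alpha,\beta,\varepsilon)$ and write $\Pi=\mathrm{PMC}^*_{\mathcal A}(\varepsilon;\alpha,\beta)$. Let $K$ be the largest integer with $\kappa2^{-K}V_b\ge2\varepsilon$. If $K\le0$, then $C\varepsilon>V_b$ and there are no mistakes. Otherwise the schedule is $K$-valid on $\mathcal M(\alpha,\beta)$ and $28v_K\le C\varepsilon$, so it suffices to bound the right side of (6). Since $\gamma\ge1/2$ and $V_b\le1/(4\varepsilon)$,

$$m\le2\log_{1/\gamma}2,\qquad K\le\log_2\frac{V_b}\varepsilon\le2\log_2\frac1{2\varepsilon}.$$

The terms of (6) with $\delta_k=1$ contribute at most $7m|A|K\le14|A|\log_{1/\gamma}(V_b/\varepsilon)$.

If $k\le K$ and $\delta_k<1$, then $2\delta_k$ is too coarse for some $j\le k$. For that $j$,

$$\log_2\frac{g_j}\varepsilon\ge\min\Big\{K-k+1,\ \log_2\frac1{2\varepsilon}\Big\}\ge\frac{K-k+1}2.$$

As $\mathcal M(0,\beta_0)\subseteq\mathcal M(\alpha,\beta)$ and $|A|\le2(|A|-1)$, inequality (9) gives

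$$m|A|\delta_k^{-n}\le\frac{8(2\theta/\sigma)^n\,\Pi}{K-k+1}.$$

These terms contribute at most $56(2\theta/\sigma)^n(1+\ln K)\Pi$ to (6). For $\varepsilon\le1/8$, the factor $1+\ln K$ is at most an absolute constant times $\ln\ln(1/\varepsilon)$. □

## 6 Examples

The following examples are analytical and take place on the cube.

### 6.1 Comparison with kd-CPAC

Run Algorithm 1 at resolution $\delta/3$. By Lemma 1 and the inequality $\omega\le\bar\omega$ (see the Appendix),

$$\varepsilon_0(\alpha,\beta,\delta/3)\le V_b\big(\omega(\delta)+\alpha\delta\big)\le\frac{2\alpha\delta+\gamma\bar\omega(\beta\delta)}{1-\gamma}.$$

Theorem 1 thus attains the error of (1) with $\varepsilon_K=0$, using at most $2\cdot3^n|A|N_\delta\lceil\log_{1/\gamma}(V_b/\varepsilon_H)\rceil$ mistakes. The constant $2\cdot3^n$ replaces $N_C\ge\lfloor\gamma/((1-\gamma)^2\varepsilon)\rfloor$.

For $\beta>1$, Lemma 1 also bounds the resolution error by $\omega(\beta\delta/(\beta-1))+\alpha\delta V_b$. Here the modulus of continuity is no longer divided by $1-\gamma$.

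### 6.2 Partial knowledge of the constants

Suppose that $\beta$ and an upper bound $\bar\alpha\ge\alpha>0$ are known. Fix $\delta\in\{1,\frac12,\dots\}$. Let $\bar\delta_k$ be the largest element of this set with $E_{\bar\alpha,\beta}(3\bar\delta_k)\le v_k$, and use the schedule $\delta_k=\max\{\delta,\bar\delta_k\}$. It is $K$-valid for the largest $K$ with $v_K\ge E_{\alpha,\beta}(3\delta)$; if that $K$ is zero, the bound below is trivial.

By concavity, $\bar\delta_k$ decreases strictly once it is below $1$. So the terms with $\bar\delta_k\ge\delta$ contribute at most $K+2\delta^{-n}$ to the sum in (6). Any other $k\le K$ satisfies

$$E_{\alpha,\beta}(3\delta)\le v_k<E_{\bar\alpha,\beta}(3\delta)\le(\bar\alpha/\alpha)E_{\alpha,\beta}(3\delta),$$

and at most $1+\log_2(\bar\alpha/\alpha)$ indices do so. Therefore

$$\mathrm{PMC}\big(56E_{\alpha,\beta}(3\delta)\big)\le7m|A|\Big[K+\Big(3+\log_2\frac{\bar\alpha}\alpha\Big)\delta^{-n}\Big],\qquad K\le\log_2\frac1{\varphi(\delta)}.$$

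Overestimating $\alpha$ thus costs only the logarithm of the overestimate.

Now fix $\alpha>0$, $\beta>1$, $\gamma\ge1/2$ and $|A|\ge2$, put $\varepsilon=56E(3\delta)$, and let $\delta\to0$. With $\bar\alpha=\alpha$, the count is $O(|A|\delta^{-n})$. If instead the guarantee of Theorem 1 must hold for every $\alpha$, Theorems 1 and 2 show that the optimal count is $\Theta(|A|\delta^{-n}\log(1/\varepsilon))$.

### 6.3 No prescribed resolution

One might hope to eliminate the resolution error altogether. Suppose that $|A|\ge2$ and that an algorithm has finite $\mathrm{PMC}(1/4)$ on every system in $\mathcal M(\alpha,\beta_0)$, for every $\alpha$. Condition (5) holds with $g=\varepsilon'=1/4$ and $\alpha=\max\{1/\sigma,1/\rho\}$. Letting $\rho\to0$ in Lemma 6 shows that the algorithm's $\mathrm{PMC}(\varepsilon)$ is unbounded on $\mathcal M(0,\beta_0)$ for every $\varepsilon<1/4$. So no algorithm has a bounded count on every class at every accuracy.

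## 7 Conclusion

Without continuity constants, the optimal mistake bound at resolution $\delta$ has order $|A|\delta^{-n}\log_{1/\gamma}(V_b/\varepsilon)$. The factor $N_C$ of kd-CPAC is unnecessary, while the logarithm is a true cost of not knowing the system. Other attainable combinations of guarantees are nearly reproduced by a suitable resolution schedule.

The upper bounds hold on all totally bounded metric spaces and for all $\alpha,\beta,\gamma$. The optimality statements are proved for the cube, $\beta>1$, $\gamma\ge1/2$, small $\varepsilon$ and realized returns. We do not know whether the $\log\log$ factor in Theorem 4 can be removed, and we have not optimized the cost of solving (3) and (4).

## Appendix

We check that $\omega\le\bar\omega$ for the modulus $\bar\omega$ of [6, 8]. If $\gamma\beta<1$, then $\bar\omega(z)=\alpha z/(1-\gamma\beta)$ and the inequality is immediate.

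If $\gamma\beta>1$ and $\alpha z>0$, then $\bar\omega(z)=2\beta V_bY^{-\vartheta}$, where $\vartheta=\log_\beta(1/\gamma)$ and $Y=V_b(\gamma\beta-1)/(\alpha z)$. For $Y<1$ this exceeds $V_b\ge\omega(z)$. For $Y\ge1$, splitting the series at $k=\lceil\log_\beta Y\rceil$ gives

$$\omega(z)\le\frac{\alpha z(\gamma\beta)^k}{\gamma\beta-1}+\gamma^kV_b\le(\beta+1)V_bY^{-\vartheta}\le\bar\omega(z).$$
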